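# Pre-Leontief Functions with Three Variables per Constraint

Claude

*Autonomous unpublished manuscript*

## Introduction

Tamir [10] extended the least element theorem of Cottle and Veinott [4] from matrices to the nonlinear functions which he called pre-Leontief. A linear pre-Leontief constraint can be broken up, by means of new variables, into pre-Leontief constraints in three variables each. In the Leontief model the new variables are intermediate products. In this work we ask whether nonlinear constraints can be broken up in the same way.

We prove that on a bounded box this is possible for every continuous pre-Leontief function that is *strict* in the sense defined below (Theorem 5). One system serves for all right-hand sides and lower bounds, and the number of new variables is bounded in terms of the dimensions alone. The main step is a least element form of the Kolmogorov–Arnold theorem: every nonnegative, continuous, strictly increasing function on a cube is a coordinate of the least element of a system with three variables per constraint (Theorem 4).

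It is then shown that two variables per constraint do not suffice (Theorem 7), and that without strictness no fixed number suffices. For each $r\ge3$ there is a Lipschitz isotone function of $r+1$ variables which cannot be obtained with $r$ variables per constraint, however many new variables are used (Theorem 9).

**Definition:** A function $f:R^n_+\to R^m$ is *pre-Leontief* if each component $f_i$ is nonincreasing in all variables except possibly one, $x_{k(i)}$, which we call its *own variable*. It is *strict* if, for each $i$ and each $j\ne k(i)$, the component $f_i$ is either strictly decreasing in $x_j$ or independent of $x_j$. It has *arity* $r$ if each component depends only on its own variable and at most $r-1$ others.

Every linear pre-Leontief function is strict. Strictness imposes nothing on the dependence on the own variable.

For $q\in R^m$ and $a\in R^n_+$ put $X^+_{q,a}(f)=\{x\mid f(x)+q\ge0,\ x\ge a\}$. We shall use the following result [10, Theorem 2].

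**Theorem 1:** If $f$ is continuous and pre-Leontief, every nonempty set $X^+_{q,a}(f)$ has a least element.

Let $K=[0,1]^n$. A function $F$ on $K$ is *isotone* if $x\le x'$ implies $F(x)\le F(x')$, and *strictly increasing* if the inequality is strict whenever also $x\ne x'$.

**Definition:** A pre-Leontief function $g$ on $R^N_+$, $N>n$, *represents* $F:K\to R_+$ if for every $a\in K$ the set
$$\{w\in R^N_+\mid g(w)\ge0,\ w_i\ge a_i \text{ for } i=1,\dots,n\}$$
has a least element $W(a)$, and $W_{n+1}(a)=F(a)$.

The closest earlier result is that of Bodirsky and Mamino [2, Theorem 3.2]. With the order reversed, it reduces piecewise linear constraints with rational coefficients to constraints in three variables, and it needs no strictness. Topkis [11] showed that sublattices of $R^n$ are defined by constraints in two variables. Veinott [12] represented sets closed only under the componentwise minimum, but each of his constraints may involve all the variables.

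The theorems of Arnold [1] and Kolmogorov [8] express every continuous function on $K$ through continuous functions of at most two variables. These functions need not all be isotone, so the resulting constraints need not be pre-Leontief. The question of compositions of isotone functions was raised by Hrubeš [6]. Hrubeš and Pudlák [7] gave a reduction to two arguments on finite domains, at a cost which grows with the domain. A composition corresponds to a special pre-Leontief system, in which each variable is bounded below by an isotone function of earlier ones. A general system may have cycles, and its constraints may oscillate in their own variables. Theorem 4 uses the second freedom, and Theorem 9 holds in spite of both.

Several devices are borrowed. The $2n+1$ families of boxes in Lemma 2 are Kolmogorov's, and the codes of Lemma 3 are modelled on Lebesgue's space-filling curve. Lemma 8 follows the pattern of Tutte's construction of graphs of large chromatic number; see [3] and [9] for related geometric results on colorings with boundedly many colors. Its alternative, constant or injective, is that of Erdős and Rado [5].

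## Cuts of the Level Sets

In Lemmas 2 and 3, $F$ is continuous and strictly increasing, with $F(K)=[0,1]$. We write $K(J)=F^{-1}(J)$ and $p=2n+1$, and $\|\cdot\|$ is the maximum norm. A set *separates* two points if it contains exactly one of them.

We shall encode a point of $K$ as one real number, in several isotone ways, by recording its position relative to a sequence of sets. Apart from the sets $\{F\le v\}$, these come in $p$ colors and two signs. They are arranged so that a color can be erased by combining two codes in which it has opposite signs. When all colors are erased, the value of $F$ remains. This section constructs the sets.

A finite set $Y\subset R^n$ defines a *staircase* $P$ and a relatively open subset $P^\circ$ of $K$:
$$P=\bigcup_{z\in Y}\{x\in K\mid x\le z\},\qquad P^\circ=\bigcup_{z\in Y}\{x\in K\mid x_j<z_j\text{ for all }j\}.$$
The coordinates of the points of $Y$ are called the *numbers* of the staircase. Each point of $P\setminus P^\circ$ has one of these numbers as a coordinate. Strict increase of $F$ is used through the following observation.

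> (S) If $A,B$ are disjoint compact subsets of a level set $K(u)$, there is a staircase with $A\subset P^\circ$ and $B\cap P=\emptyset$. Its numbers can be chosen outside any given finite set.

Indeed, let $a\in A$. No point of $B$ is $\le a$. By compactness, no point of $B$ is $\le z$ if $z$ is slightly larger than $a$ in each coordinate. Choose such a $z$ with permitted coordinates for each $a$, and take a finite subcover of $A$.

A *cut* is a staircase together with a sign. Its left and right sets are
$$(L,R)=(P,\ K\setminus P^\circ)\ \text{ for the sign }+,\qquad (L,R)=(K\setminus P^\circ,\ P)\ \text{ for the sign }-.$$
In both cases $L,R$ are compact, $L\cup R=K$ and $L\cap R=P\setminus P^\circ$. A finite list of pairs $(L_j,R_j)$ of compact sets is *ordered on* a set $S$ if
$$L_j\cap R_{j'}\cap S=\emptyset\quad\text{whenever } j<j'.$$

**Lemma 2:** There are successively finer finite partitions $\Pi_0,\Pi_1,\dots$ of $[0,1]$ into nondegenerate intervals closed on the right, those of $\Pi_l$ having length at most $2^{-l}$, with the following property. At each stage $l\ge1$ one can assign to each $J\in\Pi_l$ finitely many cuts, with colors in $\{1,\dots,p\}$, so that:

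(a) For each color, the cuts of that color assigned at stages $\le l$ to intervals containing $J$ can be arranged in a list ordered on $K(\bar J)$.

(b) If $x,x'\in K(J)$ and $\|x-x'\|>2^{-l}$, then among the cuts assigned to $J$ at stage $l$ there are a positive and a negative cut of the same color whose staircases both separate $x$ and $x'$.

**Proof:**

We maintain the additional condition that, among the cuts in (a), cuts of different colors have no number in common. Start with $\Pi_0=\{[0,1]\}$ and no cuts. Let $J'\in\Pi_{l-1}$, call the cuts in its $p$ lists *old*, and fix $u\in\bar J'$.

Choose pairwise disjoint finite sets $\Gamma_1,\dots,\Gamma_p$ of reals such that $\Gamma_i$ contains the numbers of the old cuts of color $i$ and meets every subinterval of $[0,1]$ of length $2^{-l}$. Enclose them in pairwise disjoint sets $U_1,\dots,U_p$, each a finite union of open intervals. The components of $([0,1]\setminus U_i)^n$ are the *boxes of color* $i$. They are finitely many disjoint compact sets of diameter at most $2^{-l}$. Each coordinate of a point belongs to at most one $U_i$, so the point lies in a box of every color with at most $n$ exceptions. Hence any two points lie in boxes of a common color.

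Let $Q$ be a box of color $i$ that meets $K(u)$, and let $(L_j,R_j)$ be the old list of that color. Since $Q$ is connected and misses $L_j\cap R_j$, it lies in one of $L_j,R_j$ and misses the other. If $Q\subset L_j$ and $j<j'$, then $Q$ cannot lie in $R_{j'}$, because the list is ordered on $K(u)$. There is therefore a place in the list such that $Q$ misses all earlier left sets and all later right sets. Insert the pair $(Q,Q)$ there. Do this for all such boxes, taking those with the same place in any order. The list remains ordered on $K(u)$.

Immediately after each box we now insert a positive and a negative cut, one at a time. At a given place, let $A$ be the part of $K(u)$ covered by the earlier left sets, and $B$ the part covered by the later right sets. These are disjoint compact sets. Applying (S) to $(A,B)$ gives a positive cut with $R\cap A=L\cap B=\emptyset$. Applying it to $(B,A)$ gives a negative cut with the same property. Either insertion keeps the list ordered on $K(u)$. We always choose numbers that do not yet occur in any of the $p$ lists.

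A compact set which misses $K(u)$ also misses $K(V)$ for some neighborhood $V$ of $u$. We may therefore choose $V$ so that all $p$ lists are ordered on $K(V)$, and every box which misses $K(u)$ misses $K(V)$. By compactness of $\bar J'$, we can divide $J'$ into finitely many intervals $J$ of the required form, each with its closure in one such neighborhood. Assign to $J$ the new cuts made for that neighborhood. Then (a) and the additional condition hold.

Finally let $x,x'$ be as in (b). They lie in distinct boxes of a common color, and both boxes are in the list. Suppose that the box of $x$ comes first. For each of the two cuts inserted after it, $x\in L\setminus R$ and $x'\in R\setminus L$. Both staircases therefore separate $x$ and $x'$. ∎

## Reduction to Three Variables

We form a sequence $D_1,D_2,\dots$ of subsets of $K$, called *walls*, by taking the stages $l=1,2,\dots$ in turn. At stage $l$ we first list the *level walls* $\{x\mid F(x)\le\max J\}$, $J\in\Pi_l$. Then, for each $J\in\Pi_l$ and each cut assigned to $J$ at this stage, with staircase $P$, we list the wall
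$$\{x\mid F(x)\text{ lies to the left of }J\}\ \cup\ \{x\in P\mid F(x)\le\max J\}.$$
It inherits the color and sign of the cut. On $K(J)$ it agrees with $P$, and it separates no two points whose values lie in one other interval of $\Pi_l$. Every wall is closed, and with any point it contains all smaller points of $K$.

Let $\sigma=\sigma_1\cdots\sigma_s$ be a word in the letters $+,-$, of length $|\sigma|=s\le p$. Let $M_\sigma$ consist of the indices of all level walls and, for $i=1,\dots,s$, of all walls of color $i$ and sign $\sigma_i$. Define the *code*
$$T_\sigma(x)=\sum_{m\in M_\sigma,\ x\notin D_m}2\cdot3^{-m}.$$
It is isotone and lower semicontinuous, being a uniformly convergent sum of such functions. If $m$ is the first index in $M_\sigma$ whose wall separates $x$ and $x'$, and $x\in D_m$, then
$$3^{-m}\le T_\sigma(x')-T_\sigma(x)\le3^{1-m}.\tag{1}$$

**Lemma 3:**

(i) For the empty word there is a continuous nondecreasing $\theta:R_+\to[0,1]$ with $F=\theta\circ T_\emptyset$.

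(ii) If $|\sigma|<p$, there is a Lipschitz isotone $G_\sigma:R^2_+\to R_+$ with $T_\sigma=G_\sigma(T_{\sigma+},T_{\sigma-})$.

(iii) If $|\sigma|=p$, there is a continuous $\gamma^\sigma:R_+\to K$ with $\gamma^\sigma(T_\sigma(x))=x$ for all $x\in K$. Moreover, $T_\sigma(\gamma^\sigma(t))\le t$ for every $t$ in the closure $C_\sigma$ of $T_\sigma(K)$.

**Proof:**

(i) The endpoints of the partitions are dense, so $T_\emptyset=\tau\circ F$ with $\tau$ strictly increasing and $\tau(0)=0$. Put $\theta(t)=\sup\{u\in[0,1]\mid\tau(u)\le t\}$. Then $\theta(\tau(u))=u$. Being nondecreasing and onto $[0,1]$, $\theta$ is continuous.

(ii) We first show that for all $x,x'\in K$,
$$T_\sigma(x')-T_\sigma(x)\le3\max\{0,\ T_{\sigma+}(x')-T_{\sigma+}(x),\ T_{\sigma-}(x')-T_{\sigma-}(x)\}.\tag{2}$$
Suppose that the left side is positive. Let $m,m^+,m^-$ be the first indices in $M_\sigma,M_{\sigma+},M_{\sigma-}$ whose walls separate the two points. Then $x\in D_m$ and $m^\pm\le m$. If $x$ lies in $D_{m^+}$ or in $D_{m^-}$, then (2) follows from (1).

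Otherwise both of these walls contain $x'$ and omit $x$. Hence $m^\pm<m$, and the walls come from a positive and a negative cut of color $|\sigma|+1$. Let $l$ be the later of their stages. The level walls of stage $l$ precede $D_m$ and have their indices in $M_\sigma$, so they do not separate the points. Thus $x,x'\in K(J)$ for one $J\in\Pi_l$, and both cuts were assigned to intervals containing $J$. Their staircases satisfy $x'\in P^+\cap P^-$ and $x\notin P^+\cup P^-$. In terms of left and right sets,
$$x'\in L^+\cap R^-,\qquad x\in L^-\cap R^+.$$
Neither cut can then precede the other in a list ordered on $K(\bar J)$. This contradicts Lemma 2(a) and proves (2).

Now define
$$G_\sigma(\alpha,\beta)=\inf_{z\in K}\Big[T_\sigma(z)+3\max\{0,\ \alpha-T_{\sigma+}(z),\ \beta-T_{\sigma-}(z)\}\Big].$$
This function is isotone and Lipschitz. At $(T_{\sigma+}(x),T_{\sigma-}(x))$ its value is at least $T_\sigma(x)$ by (2), and at most $T_\sigma(x)$ by the choice $z=x$.

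(iii) Let $m_l$ be the last index of stage $l$. If $|T_\sigma(x)-T_\sigma(x')|<3^{-m_l}$, then by (1) no wall of stage $l$ with index in $M_\sigma$ separates the points. They therefore lie in one set $K(J)$, $J\in\Pi_l$. Since $\sigma$ selects a sign for every color, Lemma 2(b) gives $\|x-x'\|\le2^{-l}$.

Thus $T_\sigma$ is injective and has a uniformly continuous inverse. Extend the inverse to $C_\sigma$ by continuity, and then to $R_+$, linearly on the bounded gaps and constantly beyond $\max C_\sigma$. This defines $\gamma^\sigma$. If $T_\sigma(x^j)\to t$, then $x^j\to\gamma^\sigma(t)$, and lower semicontinuity gives $T_\sigma(\gamma^\sigma(t))\le t$. ∎

**Theorem 4:** Let $F:[0,1]^n\to R_+$ be continuous and strictly increasing. There is a continuous pre-Leontief function $g$ of arity three, in $N=n+4^{n+1}$ variables, such that the projection of $\{w\in R^N_+\mid g(w)\ge0\}$ on the first $n+1$ coordinates is
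$$\{(x,y)\mid x\in[0,1]^n,\ y\ge F(x)\}.$$
In particular, $g$ represents $F$.

**Proof:**

Apply Lemma 3 after an increasing affine normalization of $F$, and absorb the normalization into $\theta$. The variables are $x_1,\dots,x_n,y$ and one variable $t_\sigma$ for each of the $4^{n+1}-1$ words of length at most $p$. The constraints are
$$-\operatorname{dist}(t_\sigma,C_\sigma)\ge0,\qquad \gamma^\sigma_i(t_\sigma)-x_i\ge0\qquad(|\sigma|=p,\ i=1,\dots,n),\tag{3}$$
$$t_\sigma-G_\sigma(t_{\sigma+},t_{\sigma-})\ge0\qquad(|\sigma|<p),\tag{4}$$
$$y-\theta(t_\emptyset)\ge0.\tag{5}$$
The own variable is $t_\sigma$ in (3) and (4), and $y$ in (5). The left sides thus form a continuous pre-Leontief function of arity three.

If $x\in K$ and $y\ge F(x)$, the values $t_\sigma=T_\sigma(x)$ satisfy (3)–(5).

Conversely, consider any nonnegative solution. By (3), $x\in K$, and for $|\sigma|=p$ Lemma 3(iii) gives
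$$T_\sigma(x)\le T_\sigma(\gamma^\sigma(t_\sigma))\le t_\sigma.$$
By (4) and Lemma 3(ii), the inequality $T_\sigma(x)\le t_\sigma$ passes to all shorter words. Then (5) gives $y\ge F(x)$. The last assertion follows from Theorem 1 and the isotonicity of $F$. ∎

We next treat general strict systems. The remaining difficulty is that a component need not be monotone, or even of bounded variation, in its own variable.

**Theorem 5:** Let $f:R^n_+\to R^m$ be a continuous strict pre-Leontief function, and let $c>0$. There is a continuous pre-Leontief function $g$ of arity three, in at most $n+m(4^{n+2}+1)$ variables, such that for all $q\in R^m$ and $a\in R^n_+$ the set
$$X^+_{q,a}(f)\cap[0,c]^n$$
is the projection of $X^+_{(q,0),(a,0)}(g)$ on the first $n$ coordinates. When these sets are nonempty, the least element for $g$ projects to the least element of $X^+_{q,a}(f)$.

**Proof:**

By scaling we may take $c=1$. Impose the constraints $1-x_j\ge0$. Fix $i$, write $t=x_{k(i)}$, and let $z$ be the vector of the other variables on which $f_i$ depends. Choose $\lambda>\max_K|f_i|$ and introduce a new variable $s$. For $x\in K$, the inequality $f_i(x)+q_i\ge0$ holds if and only if some $s\in[0,1]$ satisfies
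$$\lambda(2s-1)+q_i\ge0\qquad\text{and}\qquad \varphi(v,t):=\lambda(2s-1)-f_i(x)\le0,\tag{6}$$
where $v=(z,s)$. We take $\lambda(2s-1)$ as the $i$th component of $g$. It remains to express the second inequality, which does not involve $q$.

The function $\varphi$ is continuous on a unit cube and strictly increasing in $v$. Choose an increasing homeomorphism $\omega$ of $R_+$ with $|\varphi(v,t)-\varphi(v,t')|\le\omega(|t-t'|)$. Let $\rho$ be $\omega^{-1}$ on $R_+$ and the identity on the negative reals. Define
$$\Phi(v,t)=t+\max_{0\le t'\le t}\big[t'+\rho(\varphi(v,t'))\big].$$
This function is continuous and strictly increasing in all its variables, including $t$.

If $\varphi(v,t)\le0$, then $\varphi(v,t')\le\omega(t-t')$ for $t'\le t$, and so $\Phi(v,t)\le2t$. If $\varphi(v,t)>0$, the choice $t'=t$ gives $\Phi(v,t)>2t$. The second inequality of (6) is therefore equivalent to $\Phi(v,t)\le2t$.

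Apply Theorem 4 to $\Phi-\Phi(0)$, which has at most $n+1$ arguments, and add the constraint $2t-\Phi(0)-y\ge0$ with own variable $t$. Counting $s$, we have used at most $4^{n+2}+1$ new variables. Doing this separately for each $i$ gives $g$.

If $X^+_{q,a}(f)$ meets the box, its least element lies in the box. Since a projection carries a least element to a least element, the last assertion follows from Theorem 1. ∎

## A Necessary Condition for Representation

Let $g$ represent $F$, and let $e=(1,\dots,1)$. Continuity of $g$ is not assumed. The map $W$ is isotone, since raising the lower bounds shrinks the feasible set. Call $b\in[0,1)^n$ *regular* if $W(b+\varepsilon e)\to W(b)$ as $\varepsilon\downarrow0$. A monotone function of one variable has countably many discontinuities. Hence each line parallel to $e$ contains at most countably many points of $[0,1)^n$ that are not regular.

**Lemma 6:** Let $b$ be regular, and let $Z\subset\{1,\dots,N\}$ contain $n+1$. Suppose that

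(i) $W_i(b)>b_i$ for every $i\in Z$ with $i\le n$;

(ii) for each component of $g$ whose own variable $w_h$ has $h\in Z$, there is an $a\in K$ with $W_h(a)=W_h(b)$ such that $W_j(a)\ge W_j(b)$ for every other variable $w_j$ of the component, with strict inequality if $j\notin Z$.

Then $F(b+\varepsilon e)=F(b)$ for all sufficiently small $\varepsilon>0$.

**Proof:**

Define
$$w_j=W_j(b)\ \text{ for } j\in Z,\qquad w_j=W_j(b+\varepsilon e)\ \text{ for } j\notin Z.\tag{7}$$
Then $w\le W(b+\varepsilon e)$. A component whose own variable lies outside $Z$ is nonnegative at $w$, by comparison with $W(b+\varepsilon e)$.

For any other component, take $a$ as in (ii). By regularity, for small $\varepsilon$ we have $w_j\le W_j(a)$ for all its variables, with equality for the own variable. This component is therefore also nonnegative at $w$.

By (i), $w_i\ge b_i+\varepsilon$ for all $i\le n$ when $\varepsilon$ is small. Hence $W(b+\varepsilon e)\le w$, and coordinate $n+1$ gives the assertion. ∎

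The first application shows that the number three in Theorems 4 and 5 is best possible.

**Theorem 7:** No pre-Leontief function of arity two represents $x_1+x_2$ on $[0,1]^2$.

**Proof:**

Suppose that one does. Call a pair of indices $(h,j)$ *tight at* $b$ if $W_h(a)=W_h(b)$ implies $W_j(a)\le W_j(b)$ for all $a\in K$. Let $b$ be regular, and let $Z$ consist of the index $3$ and all indices reachable from it along tight pairs.

Condition (ii) of Lemma 6 holds. If a component with own variable in $Z$ has no variable outside $Z$, take $a=b$. Otherwise its pair of variables is not tight, which supplies $a$. The conclusion of the lemma is false, so (i) fails. Thus a simple path of tight pairs leads from $3$ to some $i\in\{1,2\}$ with $W_i(b)=b_i$.

Consider the lines $b_1-b_2=1/l$, $l=2,3,\dots$. For all but countably many $u\in(\frac12,\frac32)$, they all meet the line $b_1+b_2=u$ in regular points. Fix such a $u$. Two distinct points $b,b'$ among these have the same path. We have $W_3(b)=W_3(b')$, and tightness at both points carries equality along the path. Hence $b_i=b'_i$, and so $b=b'$, a contradiction. ∎

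The same method applies to the separable functions considered in [10, Theorem 4].

**Example 1:** No continuous separable pre-Leontief function, of any arity, represents $\min(x_1,x_2)$.

Suppose otherwise. Take a regular $b$ with $b_1=b_2$, and put $a^1=(1,b_2)$ and $a^2=(b_1,1)$. Let
$$Z=\{j\mid W_j(a^1)=W_j(a^2)=W_j(b)\}.$$
Then $3\in Z$ and condition (i) of Lemma 6 holds. Define $w$ by (7), and consider a component with own variable in $Z$. If it is positive at $W(b)$, it is positive at $w$ for small $\varepsilon$. If it vanishes at $W(b)$, feasibility of $W(a^1)$ and $W(a^2)$ forces its term in each other variable $w_j$ to be constant between $W_j(b)$ and $\max\{W_j(a^1),W_j(a^2)\}$. It then vanishes at $w$ for small $\varepsilon$. The rest of the proof of Lemma 6 gives $F(b+\varepsilon e)=F(b)$, which is false.

## Functions Requiring Many Variables per Constraint

To apply Lemma 6 to higher arities we need a combinatorial result. Fix $r\ge3$.

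A *configuration* is a finite nonempty set $P$ with linear orders $<_0,<_1,\dots,<_r$, where $<_0$ is the reverse of $<_1$. A *corner* of $P$ is an $r$-element subset $E$ with the following property: for every $z\in P$ there is an $s\in\{0,\dots,r\}$ such that $z\le_s v$ for all $v\in E$.

**Lemma 8:** For every $N$ there is a configuration such that, given any $N$ real functions on it, there is a corner on which each of the functions is constant or injective.

**Proof:**

We prove a more general statement. A *profile* is a finite list $\nu=(N_1,\dots,N_c)$ of nonnegative integers. A *$\nu$-labelling* of a set is a partition into $c$ possibly empty classes, together with $N_i$ real functions on the $i$th class. A corner is *good* if it lies in one class and each function of that class is constant or injective on it. We claim that for every $\nu$ there is a configuration in which every $\nu$-labelling has a good corner. The lemma is the case $\nu=(N)$.

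For the empty profile a single point will do, since it has no labelling. Otherwise put $N=N_1$, and obtain $\nu'$ by replacing this entry with $rN$ entries equal to $N-1$. If $N=0$, the entry is deleted. Compare profiles lexicographically by the numbers of entries of each size, largest size first. This ordering is well founded and $\nu'$ precedes $\nu$. By induction there is a configuration $B$ for $\nu'$.

*Step 1: The set and the order $<_1$.* We build sets $S_1,\dots,S_r$, each ordered by $<_1$ and divided into copies of $B$ called *blocks*. Each block, and each of its points, has a *stage*. The set $S_s$ also has a family of *paths* $(v_1,\dots,v_s)$, increasing in $<_1$, with $v_l$ of stage $l$. Distinct paths have distinct last points.

Let $S_1$ be one block of stage 1. Its paths are its single points.

To form $S_{s+1}$, place disjoint copies $S^1,\dots,S^M$ of $S_s$ one after another in the order $<_1$. The number $M$ is specified in Step 2. Write $\pi^m$ for the copy in $S^m$ of a path $\pi$ of $S_s$. For each $\pi$ and each $A\subset\{1,\dots,M\}$ with $|A|=|B|$, add a new block $B(\pi,A)$ of stage $s+1$. Name its points $v^m$, $m\in A$, so that they increase with $m$ in the order $<_1$ of $B$. The paths of $S_{s+1}$ are all the resulting sequences $(\pi^m,v^m)$.

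*Rank* the new blocks first by the position in $S_s$ of the last point of $\pi$, and then by any fixed ordering of the sets $A$. In the order $<_1$, insert $v^m$ immediately after the last point of $\pi^m$. Points inserted at the same place are arranged by the ranks of their blocks. On every block, $<_1$ agrees with the order $<_1$ of $B$.

*Step 2: Labellings.* In a $\nu$-labelling, let $\varphi_1,\dots,\varphi_N$ be the functions of the first class. Call a path *free* if it lies in the first class and every $\varphi_j$ is injective on it. We show that in every $\nu$-labelling of $S_s$, either some block, regarded as a copy of $B$, has a good corner, or there is a free path.

For $s=1$, a point in the first class is a free path. If there is no such point, we have a $\nu'$-labelling of $B$ with the new classes empty, and hence a good corner.

Consider $S_{s+1}$, and suppose that no block has a good corner. Each $S^m$ then has a free path. Among any $(d-1)^2+1$ real numbers there are $d$ equal ones or $d$ distinct ones. Apply the pigeonhole principle to the paths of $S_s$, and then apply this fact $sN$ times. If $M$ is large enough, independently of the labelling, we obtain a path $\pi$ and a set $A$ of size $|B|$ such that:

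- $\pi^m=(v^m_1,\dots,v^m_s)$ is free for every $m\in A$;
- for all $j\le N$ and $l\le s$, the map $m\mapsto\varphi_j(v^m_l)$ is constant or injective on $A$.

Suppose that none of the paths ending in $B(\pi,A)$ is free. Then every point $v^m$ of this block which lies in the first class satisfies $\varphi_j(v^m)=\varphi_j(v^m_l)$ for some pair $(j,l)$. Divide these points into at most $rN$ classes by choosing one such pair for each. On the class $(j,l)$ the function $\varphi_j$ is already constant or injective, so we retain there only the other $N-1$ functions.

Together with the other original classes, this is a $\nu'$-labelling of the block. It has a good corner, which is also good for the original labelling. This contradiction shows that $S_{s+1}$ has a free path.

*Step 3: The remaining orders.* Put $P=S_r$. For each stage $s$, list all blocks of that stage so that those belonging to one copy of $S_s$ appear in order of rank. For $2\le s\le r$, define $<_s$ as follows. Each block is an interval and carries the order $<_s$ of $B$. The blocks of stage $s$ come first, as listed. The blocks of stage 1 come next. The other stages follow, each with its list reversed.

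By Step 2, it suffices to prove that the corners of the blocks and the paths of $P$ are corners of $P$.

*Step 4: Corners of blocks.* All the orders restrict correctly to each block $B'$. It is therefore enough to show that any other block $B''$ wholly precedes $B'$ in some order. For $s\ge2$ let $s'$ denote an element of $\{2,\dots,r\}$ other than $s$, which exists because $r\ge3$. There are four cases.

- If $B''$ has stage $s\ge2$ and $B'$ has another stage, use $<_s$.
- If both have stage $s\ge2$, use $<_s$ or $<_{s'}$.
- If $B''$ has stage 1 and $B'$ has stage $s\ge2$, use $<_{s'}$.
- If both have stage 1, they are not interleaved in $<_1$, so use $<_0$ or $<_1$.

*Step 5: Paths.* Let $(v_1,\dots,v_r)$ be a path and let $z\in P$ have stage $s$. If $z\le_1v_1$ or $z\ge_1v_r$, use $<_1$ or $<_0$.

Suppose that $v_1<_1z<_1v_r$. By construction, every point after $v_l$ and not after $v_{l+1}$ has stage greater than $l$. Hence $z\le_1v_s$, and in particular $s\ge2$. Distinct copies of $S_s$ are not interleaved, so $z$ belongs to the copy containing $v_1,\dots,v_s$.

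When that copy was formed, $v_s$ was inserted after the last point of some path $\pi^m$. Since $v_1<_1z\le_1v_s$, the point $z$ was inserted in the same $S^m$, at an earlier place or at the same place and no later than $v_s$. Thus either $z=v_s$ or the block of $z$ has smaller rank than that of $v_s$. In both cases $z\le_s v_s$. Stage $s$ comes first in $<_s$, so $z\le_s v_l$ for every $l$. ∎

**Theorem 9:** For every $r\ge3$ there is a Lipschitz isotone function $F:[0,1]^{r+1}\to R_+$ which is not represented by any pre-Leontief function of arity $r$, continuous or not, in any finite number of variables.

**Proof:**

Put $n=r+1$, and let $P_N$ be the configuration of Lemma 8, for $N=1,2,\dots$. Place $P_N$ in $[\frac14,\frac12]^n$ so that coordinate $s+1$ induces the order $<_s$. Arrange also that, whenever $N<N'$, all of $P_N$ lies above all of $P_{N'}$ in the first coordinate and below it in the second. Let $P$ be the union of these sets, and define
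$$F(x)=1+\inf_{z\in P}\ \max_{1\le i\le n}(x_i-z_i).\tag{8}$$
This function is isotone, Lipschitz and positive on $R^n_+$, and $F(x+te)=F(x)+t$.

Let $E$ be a corner of $P_N$, and let $b_E$ be the componentwise minimum of its points. Every $z\in P$ has some coordinate not exceeding that of $b_E$. For $z\in P_N$ this is the definition of a corner, and for the other points it follows from the placement. Hence $F(b_E)\ge1$. Since also $F(b_E)\le F(v)\le1$ for $v\in E$, we obtain
$$F(v+te)=F(b_E+te)\qquad(v\in E,\ t\ge0).\tag{9}$$

Suppose that a function $g$ of arity $r$ in $N$ variables represents $F$. Choose $t\in(0,\frac12)$ such that $b_E+te$ is regular for each of the finitely many corners $E$ of $P_N$. Apply Lemma 8 to the functions $v\mapsto W_j(v+te)$, $j=1,\dots,N$, and let $E$ be the resulting corner. Put $b=b_E+te$, $E'=E+te$ and
$$Z=\{j\mid W_j(a)=W_j(b)\text{ for all }a\in E'\}.$$

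We verify the hypotheses of Lemma 6. By (9), $n+1\in Z$. If $i\in Z$ and $i\le n$, choose $a\in E'$ with $a_i>b_i$. Then $W_i(b)=W_i(a)\ge a_i>b_i$, which is (i).

If $j\notin Z$, then $W_j$ is at least $W_j(b)$ on $E'$, is not identically $W_j(b)$ there, and is constant or injective there. Hence $W_j(a)>W_j(b)$ for all $a\in E'$ with at most one exception. A component of $g$ has at most $r-1$ variables besides its own, whereas $|E'|=r$. So for each component with own variable in $Z$, some $a\in E'$ is exceptional for none of its variables. This is (ii).

Lemma 6 now gives $F(b+\varepsilon e)=F(b)$ for small $\varepsilon>0$, contradicting $F(b+\varepsilon e)=F(b)+\varepsilon$. ∎

With $F$ as in (8), the function $f(x,y)=y-F(x)$ is Lipschitz and pre-Leontief. Taking $c=2$ and $q=0$, we see that Theorem 5 fails without strictness even if three is replaced by any other fixed number. In contrast, Theorem 4 represents $F(x)+\varepsilon\sum_i x_i$ with arity three for every $\varepsilon>0$, using a number of variables independent of $\varepsilon$.

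Finally, Theorems 4 and 5 are statements about representation and give no bound on the cost of computing a least element. We do not know whether the number of new variables can be made polynomial in $n$, whether the box can be dispensed with, or whether $g$ can always be taken separable when $f$ is strict.
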